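\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\an}{\mathrm{an}}
\DeclareMathOperator{\sinc}{sinc}

\title{Optimal Bias of Policy Gradient for Quantile-based Measures of Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\normalsize
Policy gradient estimators for Mean-Median Deviation, CVaR Deviation and Inter-Quantile Range are biased, because they depend on quantiles estimated from a batch of $n$ trajectories. The known bound for the first two metrics is $O(n^{-1/2})$. In this paper, we determine for all three metrics the order of the smallest worst-case bias that any estimator can have, at every variance budget from order $1/n$ to infinity.

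For Mean-Median Deviation and CVaR Deviation at variance $O(1/n)$, the optimal bias is $\Theta((n\log n)^{-(s+1)/2})$ if the return distribution has H\"older smoothness $s>0$ near the quantile, and $\exp(-\Theta(\sqrt{n\log n}))$ if it is analytic there. These rates are attained by a rank-weighted estimator with the same limit distribution as the usual one. With no variance constraint they become $\Theta(n^{-(s+1)})$ and $e^{-\Theta(n)}$. Under only the assumptions of the $O(n^{-1/2})$ bound, our construction reaches bias $o(1/n)$, at the price of an exponentially large variance bound. For Inter-Quantile Range, the trade-off has a third regime, whose exponent changes at $s=1/2$.
\end{abstract}

\section{Introduction}

Risk-averse reinforcement learning (RARL) often penalizes the expected return by a measure of its variability and improves the policy by stochastic gradient ascent. Each update uses a batch of $n$ trajectories. Noise in the gradient estimate can be averaged out over many updates, but bias cannot. It is therefore important to know how small the bias can be for a given batch size.

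\citet{luo2025} derived policy gradients for nine measures of variability. Three of them depend on quantiles: Mean-Median Deviation (MMD), CVaR Deviation (CD) and Inter-Quantile Range (IQR). Their Theorem~2 bounds the bias of an MMD gradient estimator by $O(n^{-1/2})$. It builds on the same bound for CVaR by \citet{tamar2015} and on the analysis of pathwise estimators by \citet{hong2009}. They give no bound for IQR, and they leave open whether the three metrics have unbiased estimators or estimators with a better bias-variance trade-off.

Other works avoid this bias by changing the problem. \citet{parmas2026} estimate without bias the gradient of an expected finite-sample L-statistic, which is a smoothed version of the metric. \citet{cao2026} give exact finite-sample representations for piecewise polynomial distortions, with the true quantiles as inputs. \citet{blanchet2019} estimate quantiles without bias from a random and unbounded number of samples. For a fixed sample size, classical corrections give bias $O(n^{-p})$ for sufficiently smooth functionals \citep{withers2012}. In the binomial model, \citet{jiao2017} show that the bias of a fixed-order bootstrap correction is governed by the regularity of the target at scale $n^{-1/2}$. They also point out that best polynomial approximation works at scale $1/n$, but can have a very large variance.

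In this paper, we keep the metric and the batch size fixed and find the whole trade-off between bias and variance. Our results are as follows.
\begin{enumerate}
\item For MMD and CD, Theorem~\ref{thm:cd} gives matching upper and lower bounds on the bias at every smoothness level and every variance budget $V\ge C_0/n$. Table~\ref{tab:rates} lists the main cases. The lower bounds hold for all estimators, already in a two-armed bandit.
\item Under the assumptions of Theorem~2 of \citet{luo2025} alone, their estimator has bias $o(n^{-1/2})$ and ours can have bias $o(1/n)$. With any positive smoothness, our optimal estimator at variance $O(1/n)$ is first-order equivalent to the plug-in estimator (Proposition~\ref{prop:plug} and Theorem~\ref{thm:fixed}).
\item For IQR, Theorem~\ref{thm:iqr} gives the corresponding matching bounds.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
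\toprule
Near the quantile & $V=C_0/n$ & $V=n^{p}$, $p>-1$ & $V\ge e^{n}$\\
\midrule
Positive density only & $n^{-1/2}$ & $(n\log n)^{-1/2}$ & $n^{-1}$\\
H\"older, $s>0$ & $(n\log n)^{-(s+1)/2}$ & $(n\log n)^{-(s+1)/2}$ & $n^{-(s+1)}$\\
Analytic & $e^{-\Theta(\sqrt{n\log n})}$ & $e^{-\Theta(\sqrt{n\log n})}$ & $e^{-\Theta(n)}$\\
\bottomrule
\end{tabular}
\caption{Order of the smallest worst-case bias for the MMD and CD gradients at variance at most $V$. The bound of \citet{luo2025} and \citet{tamar2015} is $O(n^{-1/2})$ in every cell.}
\label{tab:rates}
\end{table}

\section{Preliminaries}

\subsection{Quantile-based Measures of Variability}

Let $X$ have cdf $F$, density $f$ and quantile function $Q$, and write $q_\alpha=Q(\alpha)$. We study the following metrics.
\begin{itemize}
\item Mean-Median Deviation. $\mathrm{MMD}[X]=\E|X-q_{1/2}|=\int_{1/2}^1Q(u)\,du-\int_0^{1/2}Q(u)\,du$.
\item CVaR Deviation. $\mathrm{CD}_\alpha[X]=\E[X]-\frac1\alpha\int_0^\alpha Q(u)\,du$, for $\alpha\in(0,1)$.
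\item Inter-Quantile Range. $\mathrm{IQR}_\alpha[X]=q_\alpha-q_{1-\alpha}$, for $\alpha\in(\frac12,1)$.
\end{itemize}
Since $\mathrm{MMD}=\mathrm{CD}_{1/2}$, the first two can be treated together.

\subsection{RL Background and Gradient Formulas}

In RL, $X$ is the return of a trajectory under a policy $\pi_\theta$, and $S=\sum_t\nabla_\theta\log\pi_\theta(a_t|s_t)$ is its score. We fix $\theta$. A batch consists of $n$ i.i.d.\ copies $(X_i,S_i)$ of $(X,S)$. One may also take $S=\nabla_\theta\log f(X;\theta)$, as in the theorems of \citet{luo2025}. In both cases the gradient of the cdf is
\[
A(x)=\nabla_\theta F(x;\theta)=\E[S\,\I_{X\le x}].
\]
For returns in $[0,1]$, define
\[
G(u)=-\int_0^1A(x)\,\I_{F(x)<u}\,dx\quad(u\in\R),\qquad \psi(u)=-\frac{A(Q(u))}{f(Q(u))}.
\]
If $f$ is continuous and positive at $q_\alpha$, then $G(\alpha)=\E[S(X-q_\alpha)\I_{X\le q_\alpha}]$ and $G'=\psi$ near $\alpha$. In this notation, the gradient formulas in Propositions~3--5 of \citet{luo2025} read
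\begin{equation}\label{eq:grad}
\nabla_\theta\mathrm{CD}_\alpha[X]=\E[SX]-\frac{G(\alpha)}{\alpha},\qquad
\nabla_\theta\mathrm{IQR}_\alpha[X]=G'(\alpha)-G'(1-\alpha).
\end{equation}
The right-hand sides depend only on the law of $(X,S)$, and they are the quantities we estimate. Thus we need $G^{(\nu)}(\alpha)$ with $\nu=0$ for MMD and CD, and with $\nu=1$ for IQR.

We write $|\cdot|$ for the Euclidean norm, $\|T\|_p=(\E|T|^p)^{1/p}$, $\Var[T]=\E|T-\E T|^2$ and $\sinc x=\sin(x)/x$.

\section{Policy Gradient Estimation with Optimal Bias}

The first two assumptions are basic. The third describes the smoothness near the quantile. Fix $L\ge1$ and $\rho>0$.

\begin{assumption}\label{as:1}
$X$ takes values in $[0,1]$ and has a density that is continuous there. Also, $\E[S]=0$ and $\E[|S|^2\mid X]\le1$.
\end{assumption}

\begin{assumption}\label{as:2}
$1/L\le f\le L$ on $J=[q_\alpha-\rho,q_\alpha+\rho]$.
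\end{assumption}

\begin{assumption}[Smoothness $s$]\label{as:3}
For $s=0$ there is no condition. For $0<s<\infty$, let $r=\lceil s\rceil-1$. On $J$, the derivatives of $f$ and $A$ of orders $0,\dots,r$ are bounded by $L$, and those of order $r$ are $(s-r)$-H\"older with constant $L$. For $s=\an$, the restrictions of $f$ and $A$ to $J$ extend holomorphically to the disc $|z-q_\alpha|<\rho$ and are bounded there by $L$.
\end{assumption}

After rescaling $X$ and $\theta$, the assumptions of Theorem~2 of \citet{luo2025} imply Assumptions~\ref{as:1} and~\ref{as:2} for some $L,\rho$.

Let $\cP_s$ be the class of laws satisfying Assumptions~\ref{as:1}--\ref{as:3}. For IQR, we impose them at both $\alpha$ and $1-\alpha$. Put
\[
\sigma=\min\{s,\tfrac12\},\qquad\text{with }\sigma=\tfrac12\text{ for }s=\an.
\]
The letters $c,C$ denote positive constants that depend only on $\alpha,s,L,\rho$ and may change between occurrences. The same holds for the constants implied by $\asymp$.

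\begin{definition}
For a metric $\mathbb{D}$ and a budget $V\in(0,\infty]$, the optimal bias is
\[
B_s(n,V)=\inf\Big\{\sup_{\cP_s}\big|\E T-\nabla_\theta\mathbb{D}[X]\big|\;:\;\sup_{\cP_s}\Var[T]\le V\Big\},
\]
where $T$ ranges over all integrable, possibly randomized, estimators computed from one batch of size $n$.
\end{definition}

A lower bound requires that the class is not too small. For the lower bounds only, we assume $L\ge2$ and $\rho\le\rho_0$. Here $\rho_0=\frac15\min\{\alpha,1-\alpha\}$ for MMD and CD, and $\rho_0=\frac15\min\{1-\alpha,2\alpha-1\}$ for IQR.

\subsection{Rank-weighted Estimators}

Sort the returns as $X_{(1)}\le\dots\le X_{(n)}$, set $X_{(n+1)}=1$, and let $S_{[i]}$ be the score paired with $X_{(i)}$. Let $N(x)=\sum_i\I_{X_i\le x}$ and $A_n(x)=\frac1n\sum_iS_i\I_{X_i\le x}$. Given weights $w_0,\dots,w_n$, consider
\begin{equation}\label{eq:T}
T(w)=-\int_0^1w_{N(x)}A_n(x)\,dx=-\frac1n\sum_{i=1}^nS_{[i]}\sum_{j=i}^nw_j\big(X_{(j+1)}-X_{(j)}\big).
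\end{equation}
Estimators of this form were used for distortion risk measures by \citet{vijayan2021}, and general rank weights appear in \citet{parmas2026}. What is new here is the choice of weights and its analysis.

Let $m=n-1$. On the event $X_1\le x$, the count $N(x)$ is one plus the count among the other $m$ samples. Hence
\begin{equation}\label{eq:mean}
\E T(w)=-\int_0^1A(x)\,\bar w(F(x))\,dx,\qquad \bar w(u)=\E\,w_{1+\mathrm{Bin}(m,u)}.
\end{equation}

\subsubsection{The Plug-in Estimator}

Let $j_\alpha=\lceil\alpha n\rceil$ and $\hat q=X_{(j_\alpha)}$. The weights $w_j=\I_{j<j_\alpha}$ give the estimator of \citet{tamar2015},
\[
\hat G=\frac1n\sum_iS_i(X_i-\hat q)\I_{X_i\le\hat q}.
\]
The MMD estimator of \citet{luo2025}, with the signs of their Proposition~3 and upper bound $b=1$, equals
\[
\frac1n\sum_iS_i(X_i-1)-2\hat G+\frac{(\hat q-1)S_{[j_\alpha]}}{n}.
\]
Its bias is therefore $-2$ times that of $\hat G$, up to $O(1/n)$.

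\begin{proposition}\label{prop:plug}
Fix a law satisfying Assumptions~\ref{as:1} and~\ref{as:2}. Then $\E\hat G-G(\alpha)=o(n^{-1/2})$. If Assumption~\ref{as:3} holds with $s>1$ or $s=\an$, then
\[
\E\hat G-G(\alpha)=\frac1n\Big[(j_\alpha-1-\alpha n)\psi(\alpha)+\frac{\alpha(1-\alpha)}2\psi'(\alpha)\Big]+o(1/n).
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:plug}. In general, then, the plug-in bias does not fall below order $1/n$, however smooth the law is.

\subsubsection{Weights that Undo the Binomial Smoothing}

By Eq.~\ref{eq:mean}, the bias depends on the smoothed weights $\bar w$. We first choose what $\bar w$ should be, and then solve for $w$.

Fix a real even Schwartz function $\kappa$ whose Fourier transform $\hat\kappa(\xi)=\int\kappa(x)e^{-i\xi x}dx$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac23,\frac23]$. For an integer \emph{resolution} $1\le\ell\le n/25$, define
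\begin{equation}\label{eq:kernel}
K(v)=\ell\,\kappa(\ell v)\,\sinc^\ell(v/4),\qquad P_0(u)=\int_u^\infty K(v-\alpha)\,dv,\qquad P_1(u)=K(u-\alpha).
\end{equation}
The function $P_0$ approximates the step $\I_{u<\alpha}$, and $P_1$ approximates a point mass at $\alpha$. For $1\le j\le n$ put $u_j=(j-1)/m$ and
\begin{equation}\label{eq:weights}
w_j=\sum_{k=0}^m\frac{P_\nu^{(k)}(u_j)}{k!}\,\mu_{j,k},\qquad
\mu_{j,k}=\binom mk^{-1}[z^k]\,\big(1+(1-u_j)z\big)^{j-1}(1-u_jz)^{n-j},
\end{equation}
where $[z^k]$ extracts the coefficient of $z^k$. Set $u_0=0$ and $w_0=w_1$. We write $T_{\nu,\alpha}$ for the estimator in Eq.~\ref{eq:T} with these weights.

\begin{proposition}\label{prop:bias}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $s\ne0$ if $\nu=1$. Then $|\E T_{\nu,\alpha}-G^{(\nu)}(\alpha)|$ is at most $C\ell^{-(s+1-\nu)}$ for finite $s$, and at most $Ce^{-c\ell}$ for $s=\an$.
\end{proposition}

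\begin{proposition}\label{prop:var}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Then
\[
\Var[T_{\nu,\alpha}]\le\frac Cn\Big(\ell^{\nu}+\ell^{2\nu-2\sigma}e^{10\ell^2/n}\Big).
\]
\end{proposition}
\noindent The proofs are in Appendices~\ref{app:bias} and~\ref{app:var}. For $\nu=0$ and $\sigma>0$, the factor $\ell^{-2\sigma}$ absorbs the exponential until $\ell$ is of order $\sqrt{n\log n}$.

\textit{Remark.} Approximating a target by a function that can be estimated without bias, and gaining a logarithm in this way, is an idea from functional estimation \citep{lepski1999,cai2011,wu2016}. The function $\kappa$ is a flat-top kernel \citep{politis1999}. The power of $\sinc$ corresponds to the classical construction of cutoffs by repeated convolution \citep[Ch.~1]{hormander1983}.

\subsection{Mean-Median Deviation and CVaR Deviation}

Our estimator is
\begin{equation}\label{eq:cdest}
\nabla_\theta\widehat{\mathrm{CD}}_\alpha[X]_{[n,\ell]}=\frac1n\sum_{i=1}^nS_iX_i-\frac1\alpha T_{0,\alpha},
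\end{equation}
with $\alpha=\frac12$ for MMD. The next theorem is our main result.

\begin{theorem}\label{thm:cd}
Let the metric be $\mathrm{MMD}$ or $\mathrm{CD}_\alpha$. There is a constant $C_0$ such that the following holds for all $n\ge25$ and $C_0/n\le V\le\infty$. With
\[
\ell_*=\min\Big\{n,\ \sqrt{n\log(e+n^{1+\sigma}V)}\Big\},
\]
we have
\[
B_s(n,V)\asymp\ell_*^{-(s+1)}\quad(0\le s<\infty),\qquad ce^{-C\ell_*}\le B_{\an}(n,V)\le Ce^{-c\ell_*}.
\]
The upper bounds are attained by Eq.~\ref{eq:cdest} with $\ell\asymp\ell_*$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}. The lower bound combines finite differences with the higher-order information inequality of \citet{bhattacharyya1946}. Lower bounds on bias-variance trade-offs in other nonparametric problems are given by \citet{low1995} and \citet{derumigny2023}. The case $V=\infty$ is a quantitative form of the polynomial degree argument of \citet{halmos1946}. In particular, no estimator with a fixed batch size is unbiased on any of these classes.

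Theorem~\ref{thm:cd} concerns the worst case over a class. For a single law we can say more.

\begin{theorem}\label{thm:fixed}
Fix a law satisfying Assumptions~\ref{as:1} and~\ref{as:2}, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\ell\to\infty$ and $\ell\le n/25$, the bias of Eq.~\ref{eq:cdest} is $o(1/\ell)$. In particular, it is $o(1/n)$ for $\ell=\lfloor n/25\rfloor$.
\item[(b)] Let Assumption~\ref{as:3} hold with $s\neq0$, and take $\ell=\lfloor\sqrt{\sigma n\log(n)/20}\rfloor$. Then $\sqrt n\,(T_{0,\alpha}-\hat G)\to0$ in probability.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:fixed}.

By Propositions~\ref{prop:bias} and~\ref{prop:var}, the resolution in (b) gives variance $O(1/n)$ and the optimal bias for that variance. It is the same for all $s\ge\frac12$ and for $s=\an$, so one estimator is optimal for all these classes. To reach bias $\epsilon$ at variance $O(1/n)$, the earlier bound asks for a batch of order $\epsilon^{-2}$. By Theorem~\ref{thm:cd}, the necessary and sufficient order is $\epsilon^{-2/(s+1)}/\log(1/\epsilon)$ for $s>0$, and $\log^2(1/\epsilon)/\log\log(1/\epsilon)$ in the analytic case.

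\subsection{Inter-Quantile Range}

For IQR we use
\begin{equation}\label{eq:iqrest}
\nabla_\theta\widehat{\mathrm{IQR}}_\alpha[X]_{[n,\ell]}=T_{1,\alpha}-T_{1,1-\alpha}.
\end{equation}
It does not divide by an estimated density, because the spacings in Eq.~\ref{eq:T} already supply the factor $1/f$.

\begin{theorem}\label{thm:iqr}
Let the metric be $\mathrm{IQR}_\alpha$. There is a constant $C_0$ such that the following holds for all $n\ge25$ and $C_0/n\le V\le\infty$. With
\[
\ell_*=\min\Big\{n,\ \sqrt{n\log(e+n^{\sigma}V)},\ (nV)^{1/(2-2\sigma)}\Big\},
\]
we have
\[
B_s(n,V)\asymp\ell_*^{-s}\quad(0<s<\infty),\qquad ce^{-C\ell_*}\le B_{\an}(n,V)\le Ce^{-c\ell_*}.
\]
The upper bounds are attained by Eq.~\ref{eq:iqrest} with $\ell\asymp\ell_*$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}. Balancing $B_s(n,V)^2$ against $V$ gives the minimax mean squared error. Its order is $n^{-2s/(2s+1)}$ for $s\ge\frac12$ and $n^{-s}$ for $s<\frac12$.

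\section{Mean-Variability Policy Gradient with Rank Weights}

Algorithm~\ref{alg} uses these estimators for the objective $\E[X]-\lambda\mathbb{D}[X]$. The weights do not depend on the data and are computed once. After that, each update needs one sort and a cumulative sum.

\begin{algorithm}[h]
\caption{Mean-Variability Policy Gradient with Rank Weights}\label{alg}
\DontPrintSemicolon
\KwIn{Batch size $n$, level $\alpha$, resolution $\ell$, trade-off parameter $\lambda$, learning rate}
Compute the weights by Eq.~\ref{eq:weights}\;
\For{each iteration}{
Sample $n$ trajectories under $\pi_\theta$ and sort them by return\;
Estimate $\nabla_\theta\E[X]$ by REINFORCE\;
Estimate $\nabla_\theta\mathbb{D}[X]$ by Eq.~\ref{eq:cdest} or Eq.~\ref{eq:iqrest}\;
Move $\theta$ along the first estimate minus $\lambda$ times the second\;
}
\end{algorithm}

\textit{Remark.} The proofs of Propositions~\ref{prop:bias} and~\ref{prop:var} use a density only on $J$, so atoms elsewhere are allowed. This extends the upper bounds to unbounded returns with a bounded second moment, provided a known interval, scaled to $[0,1]$, contains $J$ in its interior. One clips the returns to $[0,1]$ in Eq.~\ref{eq:T} and, for $\nu=0$, adds $\frac1n\sum_iS_i\min\{X_i,0\}$. For example, in a finite-horizon MDP with finitely many states and actions and nondegenerate Gaussian reward noise, the return is a finite Gaussian mixture, and the analytic rates apply.

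\section{Discussions}

We have determined the order of the optimal bias for the three quantile-based measures of variability, up to constants in the exponent in the analytic case. For MMD and CD, the rate $n^{-1/2}$ is optimal only when no smoothness is assumed and the variance must be $O(1/n)$. Any H\"older regularity improves the exponent without changing the limit distribution. For $s>0$, further improvement in the order of the bias requires a superpolynomial variance.

\textbf{Limitations and future work.} The constants are not optimized and we report no experiments, so we do not know at what batch size the new weights become preferable in practice. The results concern a single on-policy batch. They do not restrict methods that reuse information across updates or draw an unbounded number of trajectories. Sharp constants and a version with importance sampling remain open.

\appendix
\section{Proof of Propositions and Theorems}

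\subsection{Auxiliary Lemmas}

Throughout the appendix, $q=q_\alpha$ and
\[
\delta=\frac{\rho}{20L^3},\qquad I=[\alpha-\delta,\alpha+\delta],\qquad \tau=\frac{\ell}{\sqrt n},\qquad W(u)=(1+\ell|u-\alpha|)^{-4}.
\]
Assumption~\ref{as:1} gives $|A|\le1$ and $|G|\le1$.

\begin{lemma}\label{le:reg}
We have $\{x:F(x)\in I\}=Q(I)\subset J$. On $I$, $Q'\le L$, $|\psi|\le L$ and $|\psi(u)-\psi(\alpha)|\le C|u-\alpha|^\sigma$. For $0<s<\infty$, the $s$-H\"older norm of $\psi$ on $I$ is at most $C$. For $s=\an$, the functions $G$ and $\psi$ extend holomorphically to $|u-\alpha|\le2\delta$ and are bounded there by $C$.
\end{lemma}
\noindent\textit{Proof.} On $J$ the cdf has slope at least $1/L$, and $\delta<\rho/L$. This gives the first claim, the identity $Q'=1/f(Q)$, and the bounds on $Q'$ and $\psi$.

Let $0<s<\infty$ and $j\le\lceil s\rceil-1$. By the chain rule, $\psi^{(j)}$ is a polynomial in $1/f$ and the derivatives of $f$ and $A$ of order at most $j$, evaluated at $Q$. Since $Q$ is Lipschitz, the H\"older bound follows.

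Let $s=\an$ and $r_0=\rho/(4L^2)$. The Schwarz lemma gives $|f(z)-f(q)|\le2L|z-q|/\rho\le f(q)/2$ for $|z-q|\le r_0$. Compare $F(z)-u$ with $f(q)(z-q)$ on the circle $|z-q|=r_0$. By Rouch\'e's theorem, $F(z)=u$ has exactly one solution inside this circle whenever $|u-\alpha|<r_0/(2L)$. Since $2\delta<r_0/(2L)$, the function $Q$ is holomorphic on $|u-\alpha|\le2\delta$ and $|\psi|\le2L^2$ there. Integrating gives the claim for $G$.

In each case the bound on $|\psi(u)-\psi(\alpha)|$ follows. $\square$

\begin{lemma}\label{le:kernel}
The kernel $K$ has the following properties.
\begin{enumerate}
\item[(i)] $\int_\R K(u-\alpha)p(u)\,du=p(\alpha)$ for every polynomial $p$.
\item[(ii)] $|P_0|\le C$, and $|P_\nu^{(k)}(u)|\le C\ell^{\nu+k}W(u)$ for all real $u$ and all $k\ge1-\nu$, with $C$ independent of $k$.
\item[(iii)] There is $c_0>0$ such that $|K(v)|(|v|/\delta)^r\le e^{-c_0\ell}\,\ell|\kappa(\ell v)|$ for $|v|\ge\delta$ and $0\le r\le c_0\ell$.
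\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} Write $\sinc^\ell(v/4)=\E e^{ivY}$, where $Y$ is a sum of $\ell$ independent uniform variables on $[-\frac14,\frac14]$. Then $|Y|\le\ell/4$, so $\hat K(\xi)=\E\hat\kappa((\xi-Y)/\ell)=1$ for $|\xi|\le\ell/4$. Hence $K$ has integral one and all its moments of positive order vanish. This is (i).

The $j$-th derivative of $\sinc^\ell(v/4)$ is bounded by $(\ell/4)^j$. Fourier inversion and four integrations by parts give
\[
(1+|x|)^4|\kappa^{(j)}(x)|\le C(1+j)^4(2/3)^j\le C(3/4)^j.
\]
The Leibniz rule now gives $|K^{(k)}(v)|\le C\ell^{k+1}(1+\ell|v|)^{-4}$, which implies (ii).

For (iii), let $\vartheta=\sup_{|v|\ge\delta}|\sinc(v/4)|<1$. Since $|\sinc(v/4)|\le4/|v|$, we have $|\sinc(v/4)|^\ell(|v|/\delta)^r\le(4/\delta)^r\vartheta^{\ell-r}$. This is at most $e^{-c_0\ell}$ if $c_0$ is small. $\square$

\medskip
The next lemma shows that the weights reproduce $P_\nu$ and stay localized. Its first step is a known type of bound for elementary symmetric polynomials of centered variables, see \citet{gopalan2020} and \citet{han2024}. We include the argument.

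\begin{lemma}\label{le:weights}
The weights in Eq.~\ref{eq:weights} satisfy
\begin{align}
|w_j-P_\nu(u_j)|&\le C\ell^\nu\tau e^{3\tau^2}W(u_j)&&(0\le j\le n),\label{eq:wloc}\\
|\bar w(u)-P_\nu(u)|&\le C\ell^\nu e^{-n}&&(0\le u\le1).\label{eq:wrep}
\end{align}
\end{lemma}
\noindent\textit{Proof.} Let $y\in\{0,1\}^m$ have $j-1$ ones. Then $\mu_{j,k}$ is the average of $\prod_{i\in E}(y_i-u_j)$ over all $k$-element sets $E$. Since $\sum_i(y_i-u_j)=0$, the AM--GM inequality gives, for complex $z$,
\[
\prod_{i=1}^m|1+(y_i-u_j)z|^2\le\big(1+u_j(1-u_j)|z|^2\big)^m\le e^{m|z|^2/4}.
\]
Cauchy's estimate on $|z|^2=4k/m$ yields $\binom mk|\mu_{j,k}|\le(em/(4k))^{k/2}$. With $\binom mk\ge(m/k)^k$, we get
\[
|\mu_{j,k}|\le(k/m)^{k/2}\le1\qquad(1\le k\le m).
\]
Put $x=\ell\sqrt{e/m}\le\sqrt3\,\tau$. By Lemma~\ref{le:kernel}(ii) and $k^k\le e^kk!$,
\[
|w_j-P_\nu(u_j)|\le C\ell^\nu W(u_j)\sum_{k\ge1}\frac{x^k}{\sqrt{k!}}\le C\ell^\nu W(u_j)\,x\sum_{k\ge0}\frac{x^k}{\sqrt{k!}}.
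\]
By Cauchy--Schwarz, the last sum is at most $(\sum_k2^{-k})^{1/2}(\sum_k(2x^2)^k/k!)^{1/2}=\sqrt2e^{x^2}$. This proves Eq.~\ref{eq:wloc}.

For Eq.~\ref{eq:wrep}, consider the linear functional on polynomials of degree at most $m$ that sends $u^k$ to the average of $\prod_{i\in E}y_i$ over $|E|=k$. Expanding the product shows that it sends $(u-u_j)^k$ to $\mu_{j,k}$. Its value on a polynomial $p$ is therefore the weight given by Eq.~\ref{eq:weights} with $p$ in place of $P_\nu$. If the $y_i$ are i.i.d.\ Bernoulli$(u)$, this value has mean $p(u)$. So polynomials of degree at most $m$ are reproduced exactly.

The function $P_\nu$ is entire. Let $R$ be the remainder after its Taylor polynomial of degree $m$ at $0$. For $|z|\le3$, Lemma~\ref{le:kernel}(ii) and $\ell\le n/25$ give
\[
|R(z)|\le C\ell^\nu\sum_{k\ge n}(3e\ell/k)^k\le C\ell^\nu e^{-n}.
\]
Cauchy's estimate gives $|R^{(k)}(u_j)|/k!\le C\ell^\nu e^{-n}2^{-k}$. Since $|\mu_{j,k}|\le1$, the contribution of $R$ to each weight is at most $C\ell^\nu e^{-n}$. Eq.~\ref{eq:wrep} follows by linearity. $\square$

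\subsection{Proof of Propositions}

\subsubsection{Bias of the Plug-in Estimator}\label{app:plug}

\noindent\textit{Proof of Proposition~\ref{prop:plug}.} Take $n$ large enough that $j_\alpha\ge2$. Let $\beta$ be the $(j_\alpha-1)$-th smallest of $m$ independent uniform variables on $[0,1]$. For the plug-in weights,
\[
\bar w(u)=\Pr(\mathrm{Bin}(m,u)\le j_\alpha-2)=\Pr(\beta>u).
\]
So Eq.~\ref{eq:mean} gives $\E\hat G=\E G(\beta)$. The moments of the Beta distribution are
\[
\E\beta=\frac{j_\alpha-1}n,\qquad\E(\beta-\alpha)^2=\frac{\alpha(1-\alpha)}n+O(n^{-2}),\qquad\E(\beta-\alpha)^4=O(n^{-2}).
\]
Since $G$ is bounded and differentiable at $\alpha$,
\begin{equation}\label{eq:diff}
G(u)=G(\alpha)+\psi(\alpha)(u-\alpha)+(u-\alpha)\,\omega(u),
\end{equation}
where $\omega$ is bounded and $\omega(u)\to0$ as $u\to\alpha$. By Cauchy--Schwarz and bounded convergence, $\E[(\beta-\alpha)\omega(\beta)]=o(n^{-1/2})$. This proves the first claim. If $s>1$ or $s=\an$, then $G$ is twice differentiable at $\alpha$ by Lemma~\ref{le:reg}. The same argument applied to the second-order expansion proves the second claim. $\square$

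\subsubsection{Bias of the New Estimator}\label{app:bias}

\noindent\textit{Proof of Proposition~\ref{prop:bias}.} Write $H=G^{(\nu)}$. By Eqs.~\ref{eq:mean} and~\ref{eq:wrep},
\[
\E T_{\nu,\alpha}=-\int_0^1A(x)P_\nu(F(x))\,dx+O(\ell^\nu e^{-n}).
\]
For $\nu=0$, Fubini's theorem turns the main term into $\int_\R K(u-\alpha)G(u)\,du$. For $\nu=1$, substitute $x=Q(u)$ on $Q(I)$. In both cases Lemma~\ref{le:kernel}(iii) with $r=0$ bounds the part outside $I$, so
\[
\E T_{\nu,\alpha}=\int_IK(u-\alpha)H(u)\,du+O(e^{-c\ell}).
\]
In particular the bias is at most $C$, and we may assume that $\ell$ exceeds any fixed constant.

Let $p$ be a polynomial with $p(\alpha)=H(\alpha)$ and $|p(\alpha+v)|\le C(|v|/\delta)^r$ for $|v|\ge\delta$, where $r\le c_0\ell$. Lemma~\ref{le:kernel}(i) and (iii) give
\begin{equation}\label{eq:biasp}
|\E T_{\nu,\alpha}-H(\alpha)|\le\int_{-\delta}^{\delta}\ell|\kappa(\ell v)|\,|(H-p)(\alpha+v)|\,dv+Ce^{-c\ell}.
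\end{equation}
For finite $s$, take the Taylor polynomial of $H$ at $\alpha$ of degree $r=\lceil s+1-\nu\rceil-1$. Lemma~\ref{le:reg} gives $|(H-p)(\alpha+v)|\le C|v|^{s+1-\nu}$. The integral is then at most $C\ell^{-(s+1-\nu)}$.

For $s=\an$, take the Taylor polynomial of degree $r=\lfloor c_0\ell\rfloor$. By Lemma~\ref{le:reg}, the $k$-th Taylor coefficient of $H$ is at most $C(2\delta)^{-k}$. Hence $p$ satisfies the growth condition, and $|H-p|\le C2^{-r}$ on $I$. $\square$

\subsubsection{Variance of the New Estimator}\label{app:var}

\noindent\textit{Proof of Proposition~\ref{prop:var}.} Write $X_i=Q(U_i)$ with i.i.d.\ uniform $U_i$. Let $\tilde N(u)=\sum_i\I_{U_i\le u}$, so that $N(x)=\tilde N(F(x))$. Put
\[
D(u)=w_{\tilde N(u)}-P_\nu(u),\qquad\eta=\ell^\nu\tau e^{4\tau^2}.
\]
We first bound $D$. Let $Z=\ell|u_{\tilde N(u)}-u|$. Since $|u_j-j/n|\le1/n$, binomial moment bounds give $\|Z\|_p\le C_p\tau$ for every fixed $p$. For $v$ between $u$ and $u_{\tilde N(u)}$, we have $W(v)\le(1+Z)^4W(u)$. Eq.~\ref{eq:wloc} and the bound on $P_\nu'$ therefore give
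\[
|D(u)|\le C\ell^\nu(\tau e^{3\tau^2}+Z)(1+Z)^4W(u).
\]
Since $(1+\tau)^4\le Ce^{\tau^2}$, it follows that
\begin{equation}\label{eq:D}
\|D(u)\|_4\le C\eta W(u).
\end{equation}
We also have
\begin{equation}\label{eq:W}
\int_0^1W(F(x))\,dx\le L\int_IW(u)\,du+(1+\ell\delta)^{-4}\le\frac C\ell,\qquad\sum_{j=0}^nW(u_j)^2\le\frac{Cn}\ell.
\end{equation}

Now split $T_{\nu,\alpha}=R_1+R_2+R_3$, where
\[
R_1=-\int_0^1P_\nu(F)A_n\,dx,\qquad R_2=-\int_0^1D(F)(A_n-A)\,dx,\qquad R_3=-\int_0^1D(F)A\,dx.
\]

\textit{First term.} $R_1$ is the average of the i.i.d.\ vectors $-S_i\int_{X_i}^1P_\nu(F(x))\,dx$. The integral is bounded by $C$, by Lemma~\ref{le:kernel}(ii) and Eq.~\ref{eq:W}. Hence $\Var[R_1]\le C/n$.

\textit{Second term.} Condition on $X_1,\dots,X_n$, which determine $D(F(x))$. The conditional variance of $A_n(x)$ is at most $1/n$. Its conditional mean is an average of i.i.d.\ vectors of norm at most one with mean $A(x)$, so it differs from $A(x)$ by at most $Cn^{-1/2}$ in $L^4$. Thus
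\[
\|D(F(x))(A_n(x)-A(x))\|_2\le Cn^{-1/2}\|D(F(x))\|_4.
\]
Minkowski's inequality with Eqs.~\ref{eq:D} and~\ref{eq:W} gives $\|R_2\|_2\le C\eta\ell^{-1}n^{-1/2}$.

\textit{Third term.} The part of $R_3$ over $Q(I)$ equals $\int_ID(u)\psi(u)\,du$. Outside $I$ we have $W\le C\ell^{-4}$. By Lemma~\ref{le:reg} and Eq.~\ref{eq:D},
\[
\Big\|R_3-\psi(\alpha)\int_0^1D(u)\,du\Big\|_2\le C\eta\Big(\int_IW(u)|u-\alpha|^\sigma du+\ell^{-4}\Big)\le C\eta\ell^{-1-\sigma}.
\]
Let $\Delta_j=U_{(j+1)}-U_{(j)}$ for $0\le j\le n$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Up to a deterministic constant, $\int_0^1D(u)\,du$ equals $\sum_jw_j\Delta_j$. The spacings have the Dirichlet$(1,\dots,1)$ law, so for real $b_j$,
\begin{equation}\label{eq:dir}
\Var\Big[\sum_jb_j\Delta_j\Big]=\frac{(n+1)\sum_jb_j^2-(\sum_jb_j)^2}{(n+1)^2(n+2)}\le\frac1{n^2}\sum_jb_j^2.
\end{equation}
By Eqs.~\ref{eq:wloc} and~\ref{eq:W}, the standard deviation of $\sum_j(w_j-P_\nu(u_j))\Delta_j$ is at most $C\eta(n\ell)^{-1/2}=C\eta\tau\ell^{-3/2}$.

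Since $\sigma\le\frac12$, the three error bounds add up to at most $C\eta\ell^{-1-\sigma}(1+\tau)$. Writing $Y^\circ=Y-\E Y$, we obtain
\begin{equation}\label{eq:expansion}
\Big\|T_{\nu,\alpha}^\circ-R_1^\circ-\psi(\alpha)\sum_jP_\nu(u_j)\Delta_j^\circ\Big\|_2\le Cn^{-1/2}\ell^{\nu-\sigma}e^{5\tau^2}.
\end{equation}
Finally, Lemma~\ref{le:kernel}(ii) with Eqs.~\ref{eq:W} and~\ref{eq:dir} gives $\Var[\sum_jP_\nu(u_j)\Delta_j]\le C\ell^\nu/n$. $\square$

\subsection{Proof of Theorems~\ref{thm:cd} and~\ref{thm:iqr}}\label{app:main}

Take $\nu=0$ for Theorem~\ref{thm:cd} and $\nu=1$ for Theorem~\ref{thm:iqr}. Let $C_0\ge1$, and put
\[
\bar V=n^{1+\sigma-\nu}V,\qquad\Lambda=\log(e+\bar V).
\]

\subsubsection{Upper Bounds}

Take $\ell=\max\{1,\lfloor c_1\ell_*\rfloor\}$ for a constant $c_1\le1/25$. Then $c_1\ell_*/2\le\ell\le n/25$, and the bias bounds follow from Proposition~\ref{prop:bias}. It remains to check the variance when $V<\infty$.

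If $\ell=1$, Proposition~\ref{prop:var} bounds the variance by $C/n$, which is at most $V$ for large $C_0$. Otherwise $\ell\le c_1\ell_*\le c_1\sqrt{n\Lambda}$, and so $e^{10\ell^2/n}\le(e+\bar V)^{1/2}$.

For $\nu=0$, take $c_1=1/25$. Since $\ell_*\ge\sqrt n$, the variance of Eq.~\ref{eq:cdest} is at most
\[
\frac Cn+Cn^{-1-\sigma}(e+\bar V)^{1/2}=CV\Big(\frac1{nV}+\frac{(e+\bar V)^{1/2}}{\bar V}\Big).
\]
This is at most $V$ for large $C_0$, because $\bar V\ge nV\ge C_0$.

For $\nu=1$, the definition of $\ell_*$ gives
\[
\ell\le\ell^{2-2\sigma}\le c_1\min\{nV,\,n^{1-\sigma}\Lambda\}=c_1nV\min\{1,\Lambda/\bar V\}.
\]
The variance of Eq.~\ref{eq:iqrest} is therefore at most $Cc_1V\min\{1,\Lambda/\bar V\}(e+\bar V)^{1/2}\le Cc_1V$, with $C$ independent of $c_1$. This is at most $V$ for small $c_1$.

\subsubsection{Lower Bounds}

We build a family of laws along which the true gradient oscillates with step $h$. We then show that the mean of an estimator with variance at most $V$ cannot follow this oscillation. It is enough to consider a scalar $\theta$.

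\medskip
\textit{Step 1: a family of bandits.} Fix smooth functions $\Phi,\Psi:\R\to[0,1]$ as follows. The function $\Phi$ equals $1$ for $|x-\alpha|\le2\rho_0$ and $0$ for $|x-\alpha|\ge3\rho_0$. The function $\Psi$ equals $1$ for $|x-\alpha|\le3\rho_0$ and $0$ for $|x-\alpha|\ge4\rho_0$. Fix $\gamma\in(0,1]$ such that $g=-\gamma\Psi'$ satisfies $|g|\le\frac14$.

Let $c_2>0$ be a small constant. Let $k\ge0$ be an integer and $h>0$, with $(k+1)h\le c_2$. Define
\[
\chi(y)=\cos\Big(\pi y-\frac{\nu\pi}2\Big)\sinc\Big(\frac y{k+1}\Big),\qquad
\varepsilon_0=\begin{cases}c_2h^s,&s<\infty,\\ c_2e^{-5\rho/h},&s=\an.\end{cases}
\]
The function $\chi$ is the Fourier transform of a complex measure on $[-5,5]$ of total variation at most one. Hence $|\chi^{(j)}(z)|\le5^je^{5|\mathrm{Im}\,z|}$. Also, $\int_\R(\chi^2+\chi'^2)\le C(k+1)$. For $0\le t\le kh$ and $0\le\varepsilon\le\varepsilon_0$, set
\[
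F_{t,\varepsilon}(x)=x+\Phi(x)\Big[-t+\varepsilon h\,\chi\Big(\frac{x-\alpha}h\Big)\Big],\qquad x\in[0,1].
\]
For small $c_2$, this is a cdf whose density $f_{t,\varepsilon}$ is smooth and takes values in $[\frac12,2]$.

Consider a bandit with actions $Y=\pm1$ and policy $\pi_\theta(Y)\propto e^{\theta Y}$. Given $Y$, the reward has density $f_{t,\varepsilon}+Yg$. The return density is then $f_{t,\varepsilon}+g\tanh\theta$. At $\theta=0$,
\[
S=Y,\qquad F=F_{t,\varepsilon},\qquad A=-\gamma\Psi.
\]
The pair $(X,S)$ is the whole trajectory. Moreover, $f_{t,\varepsilon}=1$ wherever $g\ne0$, so $\nabla_\theta\log f(x;0)=g(x)$ for all $t,\varepsilon$. The lower bound thus holds even if the estimator is given this function.

The $\alpha$-quantile is $q=\alpha+hy$, where $y$ solves
\begin{equation}\label{eq:y}
y+\varepsilon\chi(y)=t/h.
\end{equation}
Indeed, this solution satisfies $|hy|\le(k+1)h\le\rho_0$ for small $c_2$, so $\Phi(q)=1$. As $\rho\le\rho_0$, on $J$ we have $A=-\gamma$ and $f=1+\varepsilon\chi'((x-\alpha)/h)$. The $s$-H\"older norm of $f-1$ is at most $C\varepsilon h^{-s}$. On the disc of radius $\rho$ about $q$, its modulus is at most $5\varepsilon e^{5\rho/h}$. For IQR, we also have $F(x)=x$ and $A=0$ within distance $\rho_0$ of $1-\alpha$. Since $L\ge2$, all these laws belong to $\cP_s$ when $c_2$ is small.

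\medskip
\textit{Step 2: the gradient oscillates.} Let $\Gamma(t,\varepsilon)$ be the gradient in Eq.~\ref{eq:grad}. For a function $\phi$ on $[0,kh]$, define
\[
\mathcal L\phi=2^{-k}\sum_{i=0}^k(-1)^i\binom ki\phi(ih).
\]
Then $|\mathcal L\phi|\le\sup|\phi|$ and $|\mathcal L\phi|\le h^k\sup|\phi^{(k)}|$. Note that $\sinc(i/(k+1))\ge\sin1>0.8$ for $0\le i\le k$.

Let $\nu=0$. Here $\E[SX]=-\int_0^1A$ does not depend on $(t,\varepsilon)$, and $G(\alpha)$ is a constant plus $\gamma q$. Thus $\Gamma$ is a constant minus $\gamma q/\alpha$. At $t=ih$ and $\varepsilon=\varepsilon_0$, Eq.~\ref{eq:y} gives $|y-i|\le\varepsilon_0$. So $(-1)^i\chi(y)\ge0.8-5\varepsilon_0\ge\frac12$, and
\[
(-1)^i\big[\Gamma(ih,\varepsilon_0)-\Gamma(ih,0)\big]=(-1)^i\frac{\gamma h\varepsilon_0\chi(y)}\alpha\ge\frac{\gamma h\varepsilon_0}2.
\]

Let $\nu=1$. Here $\Gamma=\gamma/f(q)$. At $t=ih$, Eq.~\ref{eq:y} gives $y=i$, so $f(q)=1+(-1)^i\pi\varepsilon\sinc(i/(k+1))$. Since $f\le2$,
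\[
(-1)^i\big[\Gamma(ih,0)-\Gamma(ih,\varepsilon_0)\big]\ge\gamma\varepsilon_0.
\]

In both cases,
\begin{equation}\label{eq:osc}
\big|\mathcal L[\Gamma(\cdot,\varepsilon_0)-\Gamma(\cdot,0)]\big|\ge\frac\gamma2\varepsilon_0h^{1-\nu}.
\end{equation}
The function $\Gamma(\cdot,0)$ is affine for $\nu=0$ and constant for $\nu=1$. Hence $\mathcal L\Gamma(\cdot,0)=0$ if $k\ge2-\nu$. The constant $c_2$ is fixed from now on.

\medskip
\textit{Step 3: the mean of an estimator is smooth.} Let $T$ have bias at most $B$ and variance at most $V$ on $\cP_s$. Averaging over its internal randomness preserves the mean and does not increase the variance, so we may assume that $T$ is not randomized.

One observation has density $p=(f_{t,\varepsilon}(x)+Yg(x))/2\in[\frac18,\frac98]$, which is affine in $(t,\varepsilon)$. Hence $M(t,\varepsilon)=\E_{t,\varepsilon}T$ is a polynomial of degree at most $n$. The scores $\xi=\partial_tp/p$ and $\zeta=\partial_\varepsilon p/p$ have mean zero and satisfy
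\[
\E\xi^2\le C,\qquad\E\zeta^2\le Ch\int_\R(\chi^2+\chi'^2)\le Ch(k+1).
\]
Differentiating the product density gives
\[
\partial_t^kM=\E\Big[T\,k!\sum_{|E|=k}\prod_{i\in E}\xi_i\Big],\qquad
\partial_\varepsilon\partial_t^kM=\E\Big[T\,k!\sum_{|E|=k+1}\sum_{j\in E}\zeta_j\prod_{i\in E\setminus\{j\}}\xi_i\Big],
\]
where $E$ ranges over subsets of $\{1,\dots,n\}$. In each sum, terms with different $E$ are orthogonal, and terms with nonempty $E$ have mean zero. The second moments of the two factors multiplying $T$ are therefore at most
\[
k!^2\binom nk(\E\xi^2)^k\qquad\text{and}\qquad(k+1)!^2\binom n{k+1}\E\zeta^2\,(\E\xi^2)^k.
\]
Use $k!\binom nk\le n^k$, $k!\le k^k$ and $(k+1)^2\le4^k$. By Cauchy--Schwarz, there is a constant $C_1$ such that
\[
|\partial_t^kM|\le\sqrt V\,(C_1\sqrt{nk})^k\quad(k\ge1),\qquad
|\partial_\varepsilon\partial_t^kM|\le C\sqrt{nhV}\,(C_1\sqrt{nk})^k\quad(k\ge0),
\]
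with the convention $0^0=1$. Both derivatives vanish if $k=n+1$, even when $V=\infty$.

Since $|M-\Gamma|\le B$, Eq.~\ref{eq:osc} yields
\begin{align}
\frac\gamma2\varepsilon_0h^{1-\nu}&\le B+\sqrt V\,(C_1h\sqrt{nk})^k&&(k\ge2-\nu),\label{eq:lb1}\\
\frac\gamma2\varepsilon_0h^{1-\nu}&\le2B+C\varepsilon_0\sqrt{nhV}\,(C_1h\sqrt{nk})^k&&(k\ge0).\label{eq:lb2}
\end{align}
The terms containing $V$ are absent if $k=n+1$. In Eq.~\ref{eq:lb2} that term carries the factor $\varepsilon_0$. This is what allows the exponentially small perturbations of the analytic case.

\medskip
\textit{Step 4: choice of $k$ and $h$.} Use Eq.~\ref{eq:lb1} if $\sigma<\frac12$, in which case $s=\sigma$. Use Eq.~\ref{eq:lb2} if $\sigma=\frac12$. Put $\bar h=h\sqrt n$. The ratio of the term containing $V$ to the left-hand side is at most
\[
\mathcal R=C\sqrt{\bar V}\,(C_1\bar h\sqrt k)^k\times\begin{cases}\bar h^{-(1+\sigma-\nu)},&\sigma<\frac12,\\ \bar h^{\,\nu-1/2},&\sigma=\frac12.\end{cases}
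\]
Suppose that $\mathcal R\le\frac12$, or that this term is absent. Then $B\ge\gamma\varepsilon_0h^{1-\nu}/8$. If also $h\ge c/\ell_*$, this gives $B\ge c\ell_*^{-(s+1-\nu)}$ for finite $s$ and $B\ge ce^{-C\ell_*}$ for $s=\an$, as required. It remains to find such $k$ and $h$. Let $c_3\le\min\{1,c_2/3,1/(eC_1)\}$ be a small constant.

First suppose that $\nu=0$, or that $\nu=1$ and $\bar V>1$. Take
\[
k=\min\{n+1,\ 1+\lceil\Lambda\rceil\}\ge2,\qquad h=\frac{c_3}{\sqrt{nk}}.
\]
Then $(k+1)h\le3c_3\le c_2$ and $1/h\le C\min\{n,\sqrt{n\Lambda}\}/c_3$. For $\nu=0$ this minimum is $\ell_*$. For $\nu=1$ it is at most $\sqrt2\,\ell_*$, because
\[
(nV)^{1/(2-2\sigma)}=\sqrt n\,\bar V^{1/(2-2\sigma)}\ge\sqrt{n\bar V}\ge\sqrt{n\Lambda/2}.
\]
If $k=n+1$, we are done. Otherwise $\bar V\le e^k$. Since $\bar h=c_3/\sqrt k\le1$ and $(C_1c_3)^k\le(eC_1c_3)^2e^{-k}$,
\[
\mathcal R\le Ce^{k/2}\,(eC_1c_3)^2e^{-k}\,(\sqrt k/c_3)^{3/2}\le C\sqrt{c_3}.
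\]

Now suppose that $\nu=1$ and $\bar V\le1$. Then $\ell_*=\sqrt n\,\bar V^{1/(2-2\sigma)}\ge1$. Take $h=c_3/\ell_*$, with $k=1$ if $\sigma<\frac12$ and $k=0$ if $\sigma=\frac12$. Then $(k+1)h\le c_2$, and in both cases
\[
\mathcal R\le C\sqrt{\bar V}\,\bar h^{1-\sigma}=Cc_3^{1-\sigma}\le C\sqrt{c_3}.
\]
The constants in the last two bounds on $\mathcal R$ do not depend on $c_3$. Choosing $c_3$ small gives $\mathcal R\le\frac12$. $\square$

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\textit{Part (a).} Apply Eq.~\ref{eq:biasp} with $p(u)=G(\alpha)+\psi(\alpha)(u-\alpha)$. With $\omega$ as in Eq.~\ref{eq:diff},
\[
\ell\,|\E T_{0,\alpha}-G(\alpha)|\le\int_{|x|\le\delta\ell}|x\kappa(x)|\,|\omega(\alpha+x/\ell)|\,dx+C\ell e^{-c\ell}.
\]
The right-hand side tends to zero by dominated convergence.

\textit{Part (b).} For large $n$ we have $\sqrt n\le\ell\le n/25$ and $\ell^{-\sigma}e^{5\tau^2}\le n^{-\sigma/4}$. So the right-hand side of Eq.~\ref{eq:expansion} is $o(n^{-1/2})$.

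Lemma~\ref{le:kernel} gives $|P_0(u)-\I_{u<\alpha}|\le C(1+\ell|u-\alpha|)^{-3}$. Since $F(x)\neq\alpha$ for $x\neq q$, it follows that
\[
\int_0^1|P_0(F(x))-\I_{x<q}|\,dx\to0,\qquad\frac1n\sum_j\big(P_0(u_j)-\I_{j<j_\alpha}\big)^2\to0.
\]
Use the first limit in $R_1^\circ$, together with $\|A_n(x)-A(x)\|_2\le n^{-1/2}$. Use the second in Eq.~\ref{eq:dir}. Note that $\sum_{j<j_\alpha}\Delta_j=U_{(j_\alpha)}$ has mean $\alpha+O(1/n)$, and that the bias of $T_{0,\alpha}$ is $o(n^{-1/2})$ by part (a). Eq.~\ref{eq:expansion} then gives
\begin{equation}\label{eq:lin}
T_{0,\alpha}-G(\alpha)=-\int_0^q(A_n-A)\,dx+\psi(\alpha)\big(U_{(j_\alpha)}-\alpha\big)+o_P(n^{-1/2}).
\end{equation}

With probability tending to one, $U_{(j_\alpha)}\in I$, and on this event
\[
\hat G=G(U_{(j_\alpha)})-\int_0^{\hat q}(A_n-A)\,dx.
\]
By Cauchy--Schwarz, replacing $\hat q$ by $q$ changes the integral by at most
\[
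|\hat q-q|^{1/2}\Big(\int_0^1|A_n-A|^2dx\Big)^{1/2}=o_P(n^{-1/2}).
\]
Since $U_{(j_\alpha)}-\alpha=O_P(n^{-1/2})$, Eq.~\ref{eq:diff} shows that $\hat G-G(\alpha)$ has the same expansion as in Eq.~\ref{eq:lin}. $\square$

\begin{thebibliography}{99}

\bibitem[Bhattacharyya(1946)]{bhattacharyya1946}
Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8.

\bibitem[Blanchet et~al.(2019)]{blanchet2019}
Blanchet, J.~H., Glynn, P.~W., and Pei, Y. (2019). Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

\bibitem[Cai and Low(2011)]{cai2011}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39.

\bibitem[Cao et~al.(2026)]{cao2026}
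Cao, H., Hu, J.-Q., and Hu, J. (2026). Estimation, sensitivity analysis, and optimization of distortion risk measures via simulation. arXiv:2610.13751.

\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny2023}
Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics}, 51.

\bibitem[Gopalan and Yehudayoff(2020)]{gopalan2020}
Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. \emph{Theory of Computing}, 16.

\bibitem[Halmos(1946)]{halmos1946}
Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17.

\bibitem[Han and Niles-Weed(2024)]{han2024}
Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv preprint.

\bibitem[Hong and Liu(2009)]{hong2009}
Hong, L.~J. and Liu, G. (2009). Simulating sensitivities of conditional value at risk. \emph{Management Science}, 55.

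\bibitem[H\"ormander(1983)]{hormander1983}
H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.

\bibitem[Jiao et~al.(2017)]{jiao2017}
Jiao, J., Han, Y., and Weissman, T. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

\bibitem[Lepski et~al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.

\bibitem[Low(1995)]{low1995}
Low, M.~G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Annals of Statistics}, 23.

\bibitem[Luo et~al.(2025)]{luo2025}
Luo, Y., Pan, Y., Tan, J., and Poupart, P. (2025). Measures of variability for risk-averse policy gradient. arXiv:2504.11412.

\bibitem[Parmas et~al.(2026)]{parmas2026}
Parmas, P., Kim, Y., Matsutani, K., Takashiro, S., Nishimori, S., Kojima, T., Iwasawa, Y., and Matsuo, Y. (2026). OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation. arXiv:2606.06096.

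\bibitem[Politis and Romano(1999)]{politis1999}
Politis, D.~N. and Romano, J.~P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. \emph{Journal of Multivariate Analysis}, 68.

\bibitem[Tamar et~al.(2015)]{tamar2015}
Tamar, A., Glassner, Y., and Mannor, S. (2015). Optimizing the CVaR via sampling. In \emph{AAAI Conference on Artificial Intelligence}.

\bibitem[Vijayan and Prashanth(2021)]{vijayan2021}
Vijayan, N. and Prashanth, L.~A. (2021). Policy gradient methods for distortion risk measures. arXiv:2107.04422.

\bibitem[Withers and Nadarajah(2012)]{withers2012}
Withers, C.~S. and Nadarajah, S. (2012). Nonparametric estimates of low bias. \emph{REVSTAT}, 10.

\bibitem[Wu and Yang(2016)]{wu2016}
Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62.

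\end{thebibliography}

\end{document}
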